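# Resolution Pricing: A Universal-Constant Index for Cached Search over Replicable Gaussian Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

A workflow optimizer observes only complete scores, and its bill depends on the query–prefix pairs it has already executed. We determine, up to universal constants, what the best optimizer can gain in a Bayesian model of this process. The grammar is any finite acyclic graph of operators with known means, variances and prices. Operators can be instantiated without limit and have independent additive Gaussian effects. Query noise has $\rho$ times the variance of each effect, the cache is persistent, and the returned workflow must be run on $\rho$ queries.

One additive index bounds the gain of every adaptive policy, and a tournament without backtracking attains a constant fraction of it. When prior means are zero and the budget covers three evaluations of the costliest route on $\rho$ queries, this gives a plan, computable in polynomial time, within a constant factor of the Bayes optimum. With arbitrary means, a mixture of tournaments matches any policy's prior-mean reward and a fraction $c\varepsilon$ of its gain, at no more than $1+\varepsilon$ times its expected bill, for $0<\varepsilon\le1$. No constant depends on the grammar, depth, variances, prices or $\rho$.

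## 1 Introduction

Workflows with a common prefix share both computation and quality. An evaluation therefore changes what its neighbors cost and what is known about them. An optimal search policy must plan over both effects.

AgentUCT (Li et al. 2026) subtracts the predicted bill of the next complete evaluation from a UCT index. Its analysis gives logarithmic regret in the number of evaluations, using eventual coverage of a finite tree. The authors leave open how to value cache investment when the remaining budget and the final recommendation are part of the objective. That question matters most when the budget covers only a small part of the search space.

We answer it, up to constants, for generated workflows with Gaussian effects. The relevant price turns out to be the cost of resolving a difference in quality. The cheapest way to resolve one may use many completions, share their prefixes, and follow a route that the optimizer never intends to return.

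There are three contributions:

- An operator index, computable within a constant factor by shortest paths, and a tournament that earns a constant fraction of its sum along any route.
- A matching upper bound for all adaptive policies. They may backtrack, change routes, choose queries selectively and reuse their entire cache. The proof uses a percolation prior to control adaptive selection at all scales together.
- Resulting guarantees for quality minus cost, for a comparator with its own cache, and, with zero prior means, for a hard budget.

Throughout, $c$ and $C$ denote positive universal constants. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

## 2 Execution State and Workflow Quality

### 2.1 A grammar and its instances

A *grammar* is a finite directed acyclic graph with one source. Its arcs are *operators*, and a *route* is a path from the source to a sink. Operator $e$ has a mean $\mu_e\in\mathbb R$ and a variance $s_e=\sigma_e^2>0$. It also has a generation price $g_e\ge0$ and an execution price $p_e\ge0$, not both zero.

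Each node of the workflow tree has countably many children for every operator available there. A node inherits the parameters of its operator. A *workflow* $x$ is a root-to-leaf path, viewed as its set of non-root nodes. We write $u\succeq z$ when $u$ is $z$ or a descendant of $z$.

Fix an integer $\rho\ge1$. The quality of $x$ and its score on query $q\in\mathbb N$ are

$$
f(x)=\sum_{u\in x}(\mu_u+\sigma_u\xi_u),\qquad
f(q,x)=f(x)+\sqrt\rho\sum_{u\in x}\sigma_u\zeta_{q,u},
\tag{1}
$$

where all $\xi_u$ and $\zeta_{q,u}$ are independent standard normal variables.

### 2.2 Policies and bills

A policy knows the parameters. It adaptively chooses pairs $(q,x)$ and observes $f(q,x)$, possibly using private randomness. Each node is generated once, and each query–prefix pair is executed once. If $N_u$ distinct queries have passed through $u$, the total charge is

$$
\mathrm{Bill}=\sum_{u:N_u\ge1}(g_u+p_uN_u).
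\tag{2}
$$

Policies have finite expected bills and return a workflow $\hat x$ that they have run on at least $\rho$ queries.

Put $w_e=g_e+\rho p_e$. For a route or workflow $r$, let $M(r)=\sum_{e\in r}\mu_e$ and $W(r)=\sum_{e\in r}w_e$. Thus $\mathrm{Bill}\ge W(\hat x)$. The *gain* of a policy is $\mathbb E[f(\hat x)-M(\hat x)]$.

## 3 An Economic Model of Resolution

Fix an exchange rate $\lambda>0$ between cost and quality. A *probe* for $e$ is a path $e=e_1,\dots,e_k$ to a sink, together with widths $1\le n_1\le\dots\le n_k$ that are powers of two. It describes an evenly branching tree with $n_j$ instances of $e_j$. The average leaf quality has variance $\sum_j s_{e_j}/n_j$, and running the tree on $\rho$ queries costs $\sum_j w_{e_j}n_j$.

Define the *resolution* and the *index* of $e$ by

$$
\theta_e=\min_{\text{probes}}\max\Bigg\{\sqrt{\sum_j\frac{s_{e_j}}{n_j}},\ \lambda\sum_jw_{e_j}n_j\Bigg\},
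\qquad
\iota_e=\sigma_e\sqrt{\log\Big(1+\frac{s_e}{\theta_e^2}\Big)}.
\tag{3}
$$

Thus $\theta_e$ is the smallest quality difference worth the cost of measuring it. Write $I_\lambda(r)=\sum_{e\in r}\iota_e$.

We use three elementary properties. First,

$$
\sqrt{\log2}\;\sigma_e\min\{1,\sigma_e/\theta_e\}\le\iota_e\le s_e/\theta_e .
\tag{4}
$$

Second, suppose a path starts with $e$, stops just before $e'$, and has total variance $S$ and total price $W$. Prepending it, with widths one, to an optimal probe for $e'$ gives

$$
\theta_e\le\theta_{e'}+\max\{\sqrt S,\lambda W\}.
\tag{5}
$$

If the path ends at a sink, the same holds with $\theta_{e'}$ replaced by zero.

Third, multiplying $\lambda$ by $K\ge1$ multiplies each $\theta_e$ by a factor in $[1,K]$. Hence

$$
I_\lambda/K\le I_{K\lambda}\le I_\lambda .
\tag{6}
$$

**Algorithm 1: Tournament on route $r$ at rate $\lambda$.**

1. Fix $\rho$ queries, and run every workflow below on all of them.
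2. Scan $r$ and divide it into blocks. Close the current block at the first operator $e$ where its accumulated variance $S$ is at least $\theta_e^2$. Any remainder is a final *open* block.
3. Process the blocks in order, using fresh instances below the committed prefix.
   - *Wide test.* Use this for a closed block with $s_e\ge2\theta_e^2$ and $\iota_e>\sqrt S$. Instantiate the operators before $e$ once. Create $m$ candidate instances of $e$, where $m$ is the largest power of two at most $s_e/\theta_e^2$. Below each, run levels $2,\dots,k$ of an optimal probe for $e$, with widths $n_j/m$.
   - *Pair test.* Otherwise create two candidate instances of the whole block. If the block is closed, run levels $2,\dots,k$ of an optimal probe for $e$ below each.
4. After each test, commit to the candidate whose completions have the highest average score. Return the final committed workflow.

## 4 Whole-Grammar Guarantees

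**Theorem 1 (The index determines the gain).** There are universal constants $c,C>0$ such that the following holds for every model of Section 2 and every $\lambda>0$.

**(i)** Every policy satisfies

$$
\mathbb E[f(\hat x)-M(\hat x)]\le C\,\mathbb E\big[I_\lambda(\hat x)+\lambda\,\mathrm{Bill}\big].
\tag{7}
$$

**(ii)** For every route $r$, Algorithm 1 returns an instance of $r$ with gain $G\ge cI_\lambda(r)$. Its bill is always at most $2W(r)+8G/\lambda$.

### 4.1 Information and adaptive selection

Part (ii) follows by adding the gains of the individual tests (Appendix A). Part (i) has to control a policy that compares many barely examined alternatives and uses one evaluation in many decisions.

We divide the tree into cells, each with its own scale of quality differences. An electrical inequality bounds the information about a cell by the money spent below it. Adding these bounds directly would charge an evaluation once for every ancestor cell.

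We therefore apply an exponential inequality to a random cluster of cells, conditioned to contain the returned path. A discarded cell is then charged only in proportion to its chance of belonging to the cluster. With suitable probabilities, each unit of cost is charged a bounded total amount. Appendix B gives the proof.

### 4.2 Net value and a comparator with its own cache

**Corollary 1 (Net value).** In the model of Section 2, let $J^*_\lambda$ be the supremum of $\mathbb E[f(\hat x)-\lambda\,\mathrm{Bill}]$ over all policies. Then

$$
\max_r\{M(r)+cI_\lambda(r)-2\lambda W(r)\}\le J^*_\lambda\le
\max_r\{M(r)+CI_\lambda(r)-\tfrac12\lambda W(r)\}.
$$

Both bounds are longest-path problems in the grammar.

**Corollary 2 (Own-cache comparison).** In the same model, take any policy with gain $G>0$ and expected bill $b$, and any $\varepsilon\in(0,1]$. Some mixture of tournaments and single fresh workflows has the same distribution of returned routes, expected bill at most $(1+\varepsilon)b$, and gain at least $c\varepsilon G$.

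### 4.3 A hard budget

Suppose all means are zero. For $B\ge\min_rW(r)$, let $V(B)$ be the supremum of $\mathbb Ef(\hat x)$ over policies whose bill never exceeds $B$. Define

$$
I^*_\lambda=\max_{r:W(r)\le B}I_\lambda(r),\qquad
\Gamma(B)=\inf_{\lambda>0}\{\lambda B+I_\lambda^*\}.
$$

**Theorem 2 (Budgeted optimum).** In the model of Section 2 with zero means,

$$
V(B)\le C\,\Gamma(B),\qquad V(3B)\ge c\,\Gamma(B).
$$

If $B\ge3\max_rW(r)$, then $V(B)\asymp\Gamma(B)$. In this case a tournament, possibly with some tests omitted, attains $cV(B)$ within budget $B$. For rational variances, prices and budget, its plan can be computed in time polynomial in the input length.

## 5 Reuse Information and Finite-Budget Examples

### 5.1 Selective panels as a lottery

Let $a_x$ be the vector with coordinate $\sigma_u$ at each $u\in x$ and zero elsewhere. For a finite union $U$ of workflows, let $P_U$ be the orthogonal projection onto the span of their vectors, and let $w(U)=\sum_{u\in U}w_u$.

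Fix a completed history, and let $P_q$ be this projection for the workflows run on query $q$. Adaptive choice does not change the likelihood. By (1), the posterior of $\xi$ is therefore Gaussian with covariance

$$
\Sigma=\Big(I+\rho^{-1}\sum_qP_q\Big)^{-1}.
$$

Put $\Pi=I-\Sigma$. The next lemma replaces an arbitrary query–prefix cache by a random tree of noiseless evaluations.

**Lemma 1 (Panel lottery).** Retain each query independently with probability $1/\rho$. Let $U$ be the union of the workflows run on retained queries. Then

$$
\Pi\preceq\mathbb E_UP_U,\qquad \mathbb E_Uw(U)\le\mathrm{Bill}.
$$

*Proof.* A node lies in $U$ with probability at most $\min\{1,N_u/\rho\}$. Comparison with (2) proves the second claim.

For the first, work on the finitely many visited coordinates and add the queries one at a time. Let $X=I-P_U$ and $\bar X=\mathbb EX$, and suppose $\bar X\preceq\Sigma$ so far. A new query with projection $P$ changes $\Sigma$ to $\mathcal K(\Sigma)$, where

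$$
\mathcal K(Y)=Y-YP(\rho I+PYP)^{-1}PY\succeq Y-\rho^{-1}YPY.
$$

For invertible $Y$ this equals $(Y^{-1}+P/\rho)^{-1}$. By continuity, $\mathcal K$ is monotone on positive semidefinite matrices.

If the query is retained, $X$ decreases by the projection onto the range of $XP$. That projection dominates $XPX$. Also $\mathbb E[XPX]\succeq\bar XP\bar X$. The new mean is consequently at most

$$
\bar X-\rho^{-1}\bar XP\bar X\preceq\mathcal K(\bar X)\preceq\mathcal K(\Sigma).\qquad\square
$$

### 5.2 Equal cold prices and unequal values

Since $I^*_\lambda$ is nonincreasing, every $\lambda$ satisfies

$$
\min\{\lambda B,I^*_\lambda\}\le\Gamma(B)\le\lambda B+I^*_\lambda.
\tag{8}
$$

Take a chain of $n\ge2$ unit operators, with $\sigma=w=1$, and one heavy operator, with $\sigma=1$ and $w=n^3$. Let all means be zero and $B=3(n+n^3)$.

- **Heavy operator last: $V(B)\asymp\sqrt n$.** At $\lambda=n^{-5/2}$, every $\theta_e$ is at least $\sqrt n$, which gives the upper bound. One pair test on the whole chain gives the lower bound.
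- **Heavy operator first: $V(B)\asymp n$.** Take $\lambda=n^{-2}$. The $k$th unit operator from the end has $\theta^3\ge\lambda k^2$ by Cauchy–Schwarz, and $\theta\le2$ by using a constant width in $[n,2n]$. Hence $I^*_\lambda\asymp n\asymp\lambda B$.
- **Heavy operator last, with exits: $V(B)\asymp n\sqrt{\log n}$.** Add a unit operator from every intermediate state to a sink. Unit operators now have $\theta\asymp\lambda^{1/3}$ for $\lambda\le1$. Take $\lambda=n^{-2}\sqrt{\log n}$.

One cold evaluation of the main route has the same price and the same score distribution in all three grammars.

## 6 Related Work

**Index policies for costly search.** Weitzman (1979) solved search over independent boxes. Boodaghians et al. (2020) and Zhang (2026) give optimal policies on trees where inspection reveals the state of the inspected node. Vu et al. (2026) treat independent staged candidates and show that rules based on separate candidate laws need not be optimal when information is shared. Guha and Munagala (2007) give constant-factor approximations for budgeted learning with independent arms. Here internal effects are hidden, and workflows share both information and cost.

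**Random trees and complete feedback.** Pemantle (2009) studies search costs when individual increments can be read. Addario-Berry and Maillard (2020) find the algorithmic threshold for Gaussian binary trees with depth-dependent variances. They also estimate internal values by averaging descendant leaves inside a blockwise greedy search, and Algorithm 1 builds on that idea. Gaussian tree priors appear in Hennig et al. (2010) and Dorard and Shawe-Taylor (2010). These works do not give a constant-factor comparison with the optimal policy under arbitrary operator prices.

**Memoized optimization.** FLASH (Zhang et al. 2016) and AgentUCT discount saved prefixes when choosing the next evaluation. Equation (2) is the query–prefix accounting of Li et al. (2026), with a generation charge added.

**Tools.** Inequality (12) uses the method of mixtures (de la Peña et al. 2004), and the conditioning step after it is a PAC-Bayesian change of measure (Catoni 2007). Thomson's principle and the representation of flows by random paths are standard (Lyons and Peres 2016).

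## 7 Discussion

In this model, backtracking and selective panels improve the budgeted gain by at most a constant factor under the conditions of Theorem 2. Operator order and cheap exits can change it polynomially.

The two halves of Theorem 1 have different scope. The upper bound also covers finite menus, since limiting the available instances only restricts the policy. The lower bound needs fresh instances, and we do not prove it for arbitrary finite trees. Unknown parameters, non-Gaussian effects, operator-specific noise ratios and eviction are outside the model. The constants are not optimized.

## 8 Conclusion

For replicable Gaussian workflows with a persistent cache, one index per operator determines the value of adaptive search up to universal constants. Shortest paths select the measurements, a longest path selects the route, and a tournament carries out the plan.

## Appendix A. Tournaments and Budget Guarantees

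### A.1 Proof of Theorem 1(ii)

In a wide test, $s_e/n_1\le\theta_e^2$ gives $n_1\ge m$, so the divided widths are integers. The average completion below one candidate has quality variance $R\le m\theta_e^2\le s_e$. All candidates and their completions together cost at most $\theta_e/\lambda$.

In a closed pair test, $R\le\theta_e^2\le S$, and the completions cost at most $2\theta_e/\lambda$. In an open pair test, $R=0$ and there is no completion cost. Call these respective costs the *probe charges* $b_k$, where $k$ indexes the blocks. Everything else uses at most two instances of each operator of $r$, so

$$
\mathrm{Bill}\le2W(r)+\sum_kb_k.
$$

Consider a test with $m$ candidates, each with quality variance $S'\ge R$. Up to a common term, their average scores are independent. Each is the candidate's effect plus independent normal noise of variance $S'+2R$, because averaging $\rho$ queries adds variance $s_u$ at every node $u$.

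Let $\gamma_m$ be the expected maximum of $m$ independent standard normal variables. Then $\gamma_m\gtrsim\sqrt{\log m}$ and $\gamma_m\ge1/\sqrt\pi$. The test gains

$$
G_k=\frac{S'\gamma_m}{\sqrt{2S'+2R}}\ge\tfrac12\gamma_m\sqrt{S'}.
\tag{9}
$$

For a closed block, $S'\ge\theta_e^2$, so $b_k\le8G_k/\lambda$. Untested instances have zero expected effect, so the total gain is $G=\sum_kG_k$.

It remains to compare $G_k$ with the index of its block. Let $S_j$ be the variance accumulated through the block's $j$th operator. Each operator that does not close the block has $\theta_j^2>S_j$. By (4), their indices sum to at most

$$
\sum_j s_j/\sqrt{S_j}\le2\sqrt S.
$$

For a pair test, the closing operator, if any, has index at most $\sqrt{S\log3}$. The block index is then at most $4\sqrt S\lesssim G_k$. For a wide test it is at most $3\iota_e$, and $1+s_e/\theta_e^2\le m^3$ gives $\iota_e\lesssim G_k$. $\square$

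### A.2 Proofs of the corollaries

Let $C\ge1$ be the constant in (7).

For the lower bound in Corollary 1, run the tournament at rate $16\lambda$. Its net value is at least $M(r)+G/2-2\lambda W(r)$, and (6) gives $G\gtrsim I_\lambda(r)$. For the upper bound, apply (7) at rate $\lambda/(2C)$, then use (6) and $\mathrm{Bill}\ge W(\hat x)$.

For Corollary 2, take $\lambda=G/(2Cb)$. Then (7) gives $\mathbb EI_\lambda(\hat x)\ge G/(2C)$. Draw a route from the comparator's distribution. One fresh instance has expected cost $\mathbb EW\le b$. A tournament has gain $G'\gtrsim G$ and additional expected cost at most $b(1+16CG'/G)$. Run the tournament with probability $\varepsilon/(1+16CG'/G)$, and use one fresh instance otherwise. $\square$

### A.3 Proof of Theorem 2

The upper bound is (7). By (6), $I^*_\lambda$ is continuous and nonincreasing, so some $\lambda$ satisfies $I^*_\lambda=\lambda B$. Then $\Gamma(B)\le2\lambda B$. Consider the tournament on a maximizing route $r$.

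If some $b_k$ exceeds $B/2$, the corresponding block has $\sqrt S\ge\theta_e>\lambda B/4$. One pair test on all of $r$ then gains at least $c\lambda B$ and costs at most $2B$.

Otherwise keep the longest initial sequence of tests with $\sum b_k\le B$, and fill the other blocks with fresh instances. The bill is at most $3B$. If every test is kept, the gain is at least $cI^*_\lambda$. If not, $\sum b_k\ge B/2$, and the gain is at least $\lambda B/16$.

When $B\ge3\max_rW(r)$, we have $\Gamma(B/3)\ge\Gamma(B)/3$. Applying the lower bound at $B/3$ proves $V(B)\asymp\Gamma(B)$.

*Computation.* For a dyadic guess $\tau$, minimize

$$
\sum_j\Big(\frac{s_{e_j}}{n_j\tau^2}+\frac{\lambda w_{e_j}n_j}{\tau}\Big)
$$

by a shortest path over pairs of an operator and a width. The minimum is at most 2 when $\tau\ge\theta_e$. Conversely, a probe with value at most 2 has objective at most $2\tau$ in (3). This finds a probe within a factor 4 of optimal.

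We have $\theta_e\ge\lambda\min_{e'}w_{e'}$, and (5) bounds $\theta_e$ above. Only polynomially many dyadic guesses and widths are therefore needed. Section A.1 uses only that $\theta_e$ is the objective of some probe, so approximate probes lose a constant factor.

A longest path gives the route. Doubling $\lambda$ divides $I_\lambda^*/\lambda$ by a factor in $[2,4]$, so polynomially many doublings or halvings reach $I^*_\lambda\asymp\lambda B$. That suffices for the argument above. $\square$

## Appendix B. Explicit Proof of the Upper Bound

### B.1 The price of conductance

Let $U$ be a finite union of workflows. For $z\in U$, put $R_z=s_z$ if $z$ is a leaf. Otherwise put

$$
R_z=s_z+\Big(\sum_{y\in U\text{ a child of }z}1/R_y\Big)^{-1}.
$$

A vector $\sum_xc_xa_x$ in the range of $P_U$ has coordinates $\sigma_u\phi_u$, where $\phi_u=\sum_{x\ni u}c_x$ is a signed flow. Cauchy–Schwarz and induction give Thomson's inequality

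$$
\sum_{u\succeq z}s_u\phi_u^2\ge R_z\phi_z^2 .
\tag{10}
$$

Equality holds for the positive flow that splits in proportion to $1/R_y$.

Let $\theta^*(z,u)$ be the largest resolution on the path from $z$ to $u$, including both ends.

**Lemma 2.** For every $z\in U$,

$$
\min\{1,\theta_z^2/R_z\}\le4\lambda\sum_{u\in U,\ u\succeq z}\frac{w_u}{\theta^*(z,u)}.
$$

*Proof.* Let $\phi$ be the positive flow with $\phi_z=1$ that attains (10). Follow it randomly to a leaf, obtaining a path $u_1,\dots,u_k$ that visits each $u$ with probability $\phi_u$. Put $A=\sum_js_{u_j}\phi_{u_j}$, so that $\mathbb EA=R_z$.

Let $u_i$ have the largest resolution $\Theta$ on this path, and put $t=1+A/\Theta^2$. For $j\ge i$, round $t/\phi_{u_j}$ up to a power of two. These widths form a probe for the operator of $u_i$, with variance at most $A/t<\Theta^2$. By (3), its cost is at least $\Theta/\lambda$. Therefore

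$$
\lambda\sum_{j\ge i}\frac{w_{u_j}}{\phi_{u_j}\Theta}\ge\frac1{2t}\ge\frac{\theta_z^2}{2(\theta_z^2+A)}.
$$

Since $\theta^*(z,u_j)=\Theta$ for $j\ge i$, the expectation of the left side is at most $\lambda\sum_uw_u/\theta^*(z,u)$. By Jensen's inequality, the expectation of the right side is at least

$$
\frac{\theta_z^2}{2(\theta_z^2+R_z)}\ge\tfrac14\min\{1,\theta_z^2/R_z\}.\qquad\square
$$

### B.2 A fixed partition into cells

We partition the non-root nodes from the top down, independently of the policy. Each cell $[v]$ has a *head* $v$ and a set of *ports*. The children of the root are heads.

- If $\sigma_v>\theta_v/2$ or $\lambda w_v>\theta_v/2$, the cell is *single*. Then $[v]=\{v\}$, its only port is $v$, and the children of $v$ are heads.
- Otherwise the cell is *extended*. It contains each $u\succeq v$ for which the path from $v$ through $u$ has variance at most $\theta_v^2/4$ and price at most $\theta_v/(2\lambda)$. Its ports are the nodes outside it whose parents lie in it. These ports are heads.

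By (5), an extended cell contains no leaf, and every port $z$ of a cell $[v]$ has $\theta_z\ge\theta_v/2$.

Let $T_v$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $\max\{\sigma_v,\theta_v\}$. Every path inside $[v]$ has variance at most $T_v^2$. Put

$$
h_v=T_v\big(1+\sqrt{\log(T_v/\theta_v)}\big).
$$

Sums over $v$ below range over heads.

**Lemma 3.** Every workflow $x$ satisfies $\sum_{v\in x}h_v\lesssim I_\lambda(x)+\lambda W(x)$.

*Proof.* If $\sigma_v>\theta_v/2$, then $T_v\le4\sigma_v$ and $h_v\lesssim\iota_v$. For every other head, $h_v\le4\theta_v$. In particular, the remaining single cells have $h_v\le8\lambda w_v$.

For an extended cell, let $z$ be the next head on $x$. Consider the stretch of $x$ from $v$ through $z$. If its price exceeds $\theta_v/(2\lambda)$, charge $h_v$ to $\lambda$ times that price.

Otherwise its variance exceeds $\theta_v^2/4$. If also $\theta_z\le2\theta_v$, then (5) gives $\theta_u\le3\theta_v$ throughout the stretch. By (4), its index is at least $c\theta_v$, and we charge $h_v$ to that index. Each node is charged at most twice.

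Every uncharged head $v$ is followed by a head with resolution greater than $2\theta_v$. The last cell on $x$ is single. Each maximal run of uncharged heads therefore contributes a geometric sum, bounded by a constant times $\theta_z\le h_z$ for the charged head $z$ that follows it. $\square$

Define $d_v(U)=\sum_{u\in[v]}(P_U)_{uu}$.

**Lemma 4.** Every head $v$ satisfies

$$
d_v(U)\le\sum_{z\in U\text{ a port of }[v]}\min\{1,T_v^2/R_z\}.
$$

*Proof.* We may assume $v\in U$, since otherwise $d_v(U)=0$. For a single cell, (10) gives $(P_U)_{vv}\le s_v/R_v\le1$.

For an extended cell, $d_v(U)$ is the squared Hilbert–Schmidt norm of restriction to $[v]$, acting on the range of $P_U$. A vector with flow $\phi$ restricts to $\sum_z\phi_zb_z$. Here $b_z$ has coordinates $\sigma_u$ on the path from $v$ to the parent of port $z$, so $\|b_z\|\le T_v$.

Call a port *heavy* if $R_z\le T_v^2$. Requiring $\phi_z=0$ at all heavy ports defines a subspace. Its orthogonal complement has dimension at most the number of heavy ports, and contributes at most that number.

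On the subspace, the map to $(\sqrt{R_z}\phi_z)_z$ is a contraction, by (10) and the disjointness of the port subtrees. Restriction is this contraction followed by the matrix with columns $b_z/\sqrt{R_z}$. Its contribution is at most the sum of $T_v^2/R_z$ over the other ports. $\square$

### B.3 Charging discarded work

Put $q_v=(\theta_v/T_v)^4$. Given a workflow $x$, let $\omega_v(x)=1$ for heads $v\in x$. For other heads, let

$$
\omega_v(x)=q_v\pi_v,\qquad \pi_v=\prod_{v'}\frac{T_v}{2T_{v'}},
$$

where the product runs over heads $v'\notin x$ strictly above $v$ with $T_{v'}\ge T_v$.

**Lemma 5.** For every workflow $x$ and every finite union $U$ of workflows,

$$
\sum_v\omega_v(x)T_vd_v(U)\le\sum_{v\in x}T_v+512\,\lambda w(U).
$$

*Proof.* First consider $v\in x$. Exactly one port of $[v]$ lies on $x$, and it contributes at most $T_v$.

Any other port $z$ belongs to an extended cell, so $T_v\le2\theta_v\le4\theta_z$. By Lemma 2, it contributes at most

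$$
T_v\min\{1,T_v^2/R_z\}\le64\,\theta_z\min\{1,\theta_z^2/R_z\}\le256\lambda\sum_{u\in U,\,u\succeq z}w_u.
$$

The subtrees of these ports are disjoint over all $v\in x$. Their total contribution is at most $256\lambda w(U)$.

Now consider $v\notin x$. Lemmas 2 and 4, with $\theta_z\ge\theta_v/2$, give

$$
\omega_v(x)T_vd_v(U)\le16\,\pi_v\frac{\theta_v^2}{T_v}\sum_{z}\sum_{u\in U,\,u\succeq z}\frac{\lambda w_u}{\theta^*(z,u)},
\tag{11}
$$

where $z$ ranges over the ports of $[v]$.

Fix $u\in U$. List the heads outside $x$ that lie at or above $u$, from the top down, and write their parameters as $\theta_k,T_k,\pi_k$. The coefficient of $\lambda w_u$ in (11) for the $k$th head is at most $32\alpha_k$, where

$$
\alpha_k=\frac{\pi_k\theta_k^2}{T_k\max_{j\ge k}\theta_j}.
$$

Let $\Theta=\max_j\theta_j$, and let $\nu_k$ count the indices $j<k$ with $T_j=T_k$. We claim that

$$
\alpha_k\le2^{-\nu_k}\min\{T_k/\Theta,\ \Theta/T_k\}.
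$$

If $\Theta$ is attained at some $j\ge k$, this follows from $\pi_k\le2^{-\nu_k}$ and $\theta_k\le\min\{T_k,\Theta\}$.

Otherwise $\Theta$ is attained at some $j<k$, and $T_j\ge\Theta$. Then $\pi_k\le2^{-\nu_k}\min\{1,T_k/\Theta\}$. The remaining factor in $\alpha_k$ is at most $\theta_k/T_k\le\min\{1,\Theta/T_k\}$. This proves the claim.

Summing first over equal values of $T_k$, and then over dyadic values, gives $\sum_k\alpha_k\le2\cdot4$. The heads outside $x$ thus contribute at most another $256\lambda w(U)$. $\square$

### B.4 Closing the selection argument

Fix a policy. Let $\bar\xi$ be the final posterior mean of $\xi$. Both $\bar\xi$ and $\Pi$ have finite support, and $0\preceq\Pi\preceq I$.

For a fixed, finitely supported vector $y$, the posterior expectation of $\exp(\langle y,\xi\rangle-\|y\|^2/2)$ is

$$
\exp\big(\langle y,\bar\xi\rangle-\langle y,\Pi y\rangle/2\big).
$$

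This variable therefore has mean one. Averaging it over a standard normal $y$ on a fixed finite set $A$ of nodes gives

$$
\det(I+\Pi_A)^{-1/2}\exp\Big(\tfrac12\big\langle\bar\xi_A,(I+\Pi_A)^{-1}\bar\xi_A\big\rangle\Big),
$$

where $\Pi_A$ is the principal submatrix on $A$. Since $I+\Pi_A\preceq2I$ and $\log\det(I+\Pi_A)\le\operatorname{tr}\Pi_A$, we obtain

$$
\mathbb Ee^{Y_A}\le1,\qquad Y_A=\tfrac14\|\bar\xi_A\|^2-\tfrac12\operatorname{tr}\Pi_A .
\tag{12}
$$

Fatou's lemma extends (12) to every fixed set $A$.

Fix a dyadic number $T$. We draw $A$ using independent switches that are also independent of the search.

- Each head with $T_v\ge T$ has a *gate*, open with probability $T/(2T_v)$.
- Each head with $T_v=T$ also has a *coin*, successful with probability $q_v$.

Let $A$ be the union of the cells $[v]$ with $T_v=T$ whose coin succeeds and for which every gate strictly above $v$ is open. Put $Z=\mathbb E_Ae^{Y_A}$. By (12), $\mathbb EZ\le1$.

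Now hold the history fixed, and define the excess

$$
\Delta_v=\big(\|\bar\xi_{[v]}\|^2-4\log(1/q_v)\big)_+.
$$

Let $O$ be the event that all gates on $\hat x$ are open and that the coin succeeds at every $v\in\hat x$ with $T_v=T$ and $\Delta_v>0$. By Jensen's inequality,

$$
\mathbb E_A[Y_A\mid O]+\log\Pr(O)\le\log Z\le Z-1 .
$$

Given $O$, all the cells just selected lie in $A$. Any cell of scale $T$ lies in $A$ with conditional probability at most $\omega_v(\hat x)$. Substituting the product formula for $\Pr(O)$ and taking expectations over the history gives

$$
\mathbb E\sum_{\substack{v\in\hat x\\T_v=T}}\Delta_v\le
4\,\mathbb E\sum_{\substack{v\in\hat x\\T_v\ge T}}\log\frac{2T_v}{T}
+2\,\mathbb E\sum_{v:T_v=T}\omega_v(\hat x)\operatorname{tr}\Pi_{[v]} .
\tag{13}
$$

Multiply (13) by $T$ and sum over dyadic $T$. For the first term, use

$$
\sum_{T\le T_v}T\log(2T_v/T)=(4\log2)\,T_v\le3T_v.
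$$

For the second, Lemma 1 gives $\operatorname{tr}\Pi_{[v]}\le\mathbb E_Ud_v(U)$ and $\mathbb E_Uw(U)\le\mathrm{Bill}$, so Lemma 5 applies. The result is

$$
\mathbb E\sum_{v\in\hat x}T_v\Delta_v\le14\,\mathbb E\sum_{v\in\hat x}T_v+1024\,\lambda\,\mathbb E\,\mathrm{Bill}.
\tag{14}
$$

Finally, the gain equals $\mathbb E\langle a_{\hat x},\bar\xi\rangle$. Cauchy–Schwarz inside each cell bounds this by $\mathbb E\sum_{v\in\hat x}T_v\|\bar\xi_{[v]}\|$. The definition of $\Delta_v$ gives

$$
\|\bar\xi_{[v]}\|\le1+4\sqrt{\log(T_v/\theta_v)}+\Delta_v.
$$

Combining this with (14) yields

$$
\mathbb E[f(\hat x)-M(\hat x)]\le18\,\mathbb E\sum_{v\in\hat x}h_v+1024\,\lambda\,\mathbb E\,\mathrm{Bill}.
$$

Lemma 3 and $W(\hat x)\le\mathrm{Bill}$ prove Theorem 1(i). $\square$

## References

- Addario-Berry, L., and Maillard, P. 2020. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*. arXiv:1810.05129.
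- Boodaghians, S., Fusco, F., Lazos, P., and Leonardi, S. 2020. Pandora's box problem with order constraints. *EC*.
- Catoni, O. 2007. *PAC-Bayesian Supervised Classification*. IMS.
- de la Peña, V. H., Klass, M. J., and Lai, T. L. 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.
- Dorard, L., and Shawe-Taylor, J. 2010. Gaussian process bandits for tree search. arXiv:1009.0605.
- Guha, S., and Munagala, K. 2007. Approximation algorithms for budgeted learning problems. *STOC*.
- Hennig, P., Stern, D., and Graepel, T. 2010. Coherent inference on optimal play in game trees. *AISTATS*.
- Li, Y., et al. 2026. Agent-UCT: Upper confidence bounds applied to trees for cost-aware agentic workflow optimization. arXiv:2607.24162.
- Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.
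- Pemantle, R. 2009. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability* 19, 1273–1291.
- Vu, L., Choi, J. B., Ravindran, B., and Fu, Z. 2026. The staged Pandora's box. arXiv:2611.02722.
- Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* 47.
- Zhang, Y. 2026. Nested search. arXiv:2602.03720.
- Zhang, Y., Bahadori, M. T., Su, H., and Sun, J. 2016. FLASH: Fast Bayesian optimization for data analytic pipelines. *KDD*.
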